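\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Wis}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}

\title{Recycling the Homogeneous Model: The Optimal Hessian-Vector Complexity of Nonconvex Optimization with Degenerate Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how many gradients and Hessian-vector products are needed to find an $\epsilon$-stationary point of a nonconvex function whose Hessian is Lipschitz continuous and degenerate. The answer covers every unitarily invariant norm bound on the Hessian. It is $\Theta(\epsilon^{-8/5})$ for the nuclear norm and $\Theta(\epsilon^{-23/14})$ for the Frobenius norm. For Hessians of rank $r$ it is $\Theta(r^{1/3}\epsilon^{-3/2})$ in the range $\log^2(1/\epsilon)\lesssim r\lesssim\epsilon^{-9/4}$. All the upper bounds are attained by one deterministic homogeneous second-order descent method, which recycles Ritz vectors between iterations and needs no information on the spectrum. The lower bounds hold for all randomized algorithms.
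\end{abstract}

\section{Introduction}

Consider the problem $\min_{x\in\R^n}f(x)$, where $f$ is nonconvex, $\nabla^2f$ is $M$-Lipschitz continuous, and $f(x_0)-\inf f\le\Delta$. The number of Newton-type steps needed to reach $\|\nabla f(x)\|\le\epsilon$ is well understood. It is of order
\begin{equation}\label{eq.N}
N:=\Delta\sqrt M\,\epsilon^{-3/2},
\end{equation}
by the analysis of cubic regularization \cite{NP} and a matching lower bound \cite{CDHS1}. In high dimension, however, each step is computed by a Krylov method, and the relevant cost is the total number of Hessian-vector products. If only the spectral norm of the Hessian is bounded, this cost is $O(\epsilon^{-7/4})$ \cite{AABHM,CDHS0,LL}.

Zhang et al.\ \cite{HSODM} introduced the homogeneous second-order descent method (HSODM), whose steps come from an eigenvalue problem. He et al.\ \cite{HSODF} extended it to the generalized homogeneous model (GHM)
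\begin{equation}\label{eq.ghm}
\min_{\|[v;t]\|\le1}\ [v;t]^T\begin{bmatrix}\nabla^2f(x)&\phi\\ \phi^T&\delta\end{bmatrix}[v;t],
\end{equation}
where $\phi$ is a possibly modified gradient. Their thesis is that such steps are cheap when the Hessian is \emph{degenerate}, as it is for high-dimensional data of low effective rank. They support it by a condition number estimate in the convex case, and they observe that reusing the previous eigenvector saves Lanczos iterations. They leave open both the nonconvex case, where their estimate is unavailable, and the analysis of warm starts. Behind these two issues is one question: \emph{how many Hessian-vector products does nonconvex optimization need when the Hessians are degenerate?}

\paragraph{Connections to prior works}
Liu et al.\ \cite{LZXYF} measure degeneracy by a Schatten $p$-norm and obtain the bound $\tilde O(\epsilon^{-(7p+3)/(4p+2)})$, which is $\tilde O(\epsilon^{-5/3})$ for the nuclear norm. A second line of work uses one Hessian for many steps \cite{DCJ}. The result closest to our upper bound is that of Adil et al.\ \cite{ABSZ}, who trade gradients against approximate Hessians and obtain $\tilde O(n+n^{1/3}\epsilon^{-3/2})$ in dimension $n$; see \cite{MP} for an account of related bounds. The balance between the length of an epoch and the cost of a step that we use is theirs. With a known spectral bound, our exponents should also be reachable up to logarithms by supplying randomized low-rank approximations to their method. Recycling Ritz vectors \cite{Parks} and removing outlying eigenvalues by polynomial factors \cite{AL} are classical. The alternative ``make progress or learn a large piece of the matrix'' was used for matrix games in \cite{KOS}.

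On the side of lower bounds, Carmon et al.\ \cite{CDHS2} proved $\Omega(\epsilon^{-12/7})$ for deterministic first-order methods under a spectral norm bound. To our knowledge, this was raised to $\Omega(\epsilon^{-7/4})$ for deterministic methods by Zhou \cite{Zhou}, and we claim no priority for that exponent. In chain constructions of this kind all the ill-conditioned blocks are present at once, so the Hessians are far from degenerate. We borrow the use of Wishart matrices and their Schur complements from Braverman et al.\ \cite{BHSW}; see \cite{DEM} for the complexity of a single linear system. Hiding a descent path in a low-dimensional space goes back to Vavasis \cite{Vav}.

\paragraph{Contributions}
A \emph{query} $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. We show that the optimal number of queries is $\Theta(mN)$. Informally, $m$ is the largest integer such that the Hessian can have $m^3$ eigenvalues of size $m^2\sqrt{M\epsilon}$. Table~\ref{tab} lists some cases, and Corollary~\ref{cor.main} is the precise statement.

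The upper bound (Theorem~\ref{thm.upper}) is attained by a \emph{recycling} HSODM. It is deterministic, it is given only $M$ and $\epsilon$, and it is optimal for all these classes at once, with no logarithmic factor.

The lower bound (Theorem~\ref{thm.lower}) is the main result. It applies to every randomized algorithm, so no other subproblem, preconditioner or warm start can do better. Two new ingredients enter its proof. The first is a direct-sum bound for linear systems that share a Wishart matrix, which remains valid when the solutions of nearly solved systems are given away. The second is a counter-like arrangement of hidden wells, which forces $\Omega(N)$ consecutive stages in only $O(\log^2N)$ dimensions.

\begin{table}[ht]
\centering\small
\caption{Number of queries needed to find an $\epsilon$-stationary point, for small $\epsilon$. The last row assumes $\log^2N\lesssim r\le N^{3/2}$.}\label{tab}
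\begin{tabular}{lll}
\toprule
Bound on $\nabla^2f$&Earlier upper bound&Optimal order (this paper)\\
\midrule
nuclear norm $\le S$&$\tilde O(\epsilon^{-5/3})$ \cite{LZXYF}&$\Delta S^{1/5}M^{2/5}\epsilon^{-8/5}$\\
Frobenius norm $\le S$&$\tilde O(\epsilon^{-17/10})$ \cite{LZXYF}&$\Delta S^{2/7}M^{5/14}\epsilon^{-23/14}$\\
Schatten $p$-norm $\le S$&$\tilde O(\epsilon^{-(7p+3)/(4p+2)})$ \cite{LZXYF}&$N\,(S/\sqrt{M\epsilon})^{p/(2p+3)}$\\
spectral norm $\le S$&$O(\epsilon^{-7/4})$ \cite{LL}&$\Delta S^{1/2}M^{1/4}\epsilon^{-7/4}$\\
rank or dimension $\le r$&$\tilde O(r^{1/3}\epsilon^{-3/2})$ in dimension $r$ \cite{ABSZ}&$\Delta r^{1/3}M^{1/2}\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_P^2=v^TPv$. The singular values of $H$ are $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, padded with zeros. The compression of $H$ to a subspace $V$ is $H|_V$, and $\mathcal K_j(H,b)=\operatorname{span}\{b,Hb,\dots,H^{j-1}b\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Arithmetic is exact.

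\section{The Homogeneous Model with Degenerate Hessians}\label{sec.model}

In this section and the next we assume $M=1$ and $\epsilon=2$. The general case follows by passing to $f(\varrho x)/(M\varrho^3)$ with $\varrho=\sqrt{\epsilon/(2M)}$. This multiplies Hessians by $\sqrt{2/(M\epsilon)}$ and turns $\Delta$ into $2^{3/2}N$. With $g=\nabla f(x)$ and $H=\nabla^2f(x)$, we then have
\begin{equation}\label{eq.taylor}
f(x+s)\le f(x)+g^Ts+\tfrac12s^THs+\tfrac16\|s\|^3,\qquad
\|\nabla f(x+s)-g-Hs\|\le\tfrac12\|s\|^2 .
\end{equation}
We use the GHM \eqref{eq.ghm} with $\phi=g$ and $\delta=0$, and we solve it over a subspace.

\begin{lemma}[Restricted GHM]\label{lem.ghm}
Let $V$ be a subspace. Let $-\theta$ be the smallest eigenvalue of $\left[\begin{smallmatrix}H&g\\g^T&0\end{smallmatrix}\right]$ compressed to $V\times\R$, with unit eigenvector $[v;t]$, $t\ge0$.
\begin{enumerate}[(a)]
\item If $\theta\ge\frac12$, the \emph{homogeneous step} $s=v/\max\{t,\|v\|\}$ satisfies $\|s\|\le1$ and $f(x+s)\le f(x)-\frac1{12}$.
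\item If $\theta<\frac12$, then $w^T(H+I)w\ge\frac12\|w\|^2+2(g^Tw)^2$ for all $w\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalue equation gives $g^Tv=-\theta t$ and $v^THv=\theta(t^2-\|v\|^2)$. Put $\alpha=t/\max\{t,\|v\|\}$, so that $\max\{\alpha,\|s\|\}=1$. Then
\[
g^Ts+\tfrac12s^THs=-\tfrac\theta2\left(2\alpha-\alpha^2+\|s\|^2\right)\le-\tfrac\theta2,
\]
and (a) follows from \eqref{eq.taylor}. In case (b), $w^T(H+\frac12I)w+2t'g^Tw+\frac12t'^2\ge0$ for all $t'\in\R$. Take $t'=-2g^Tw$.
\end{proof}

If $z$ is a unit vector with $z^THz<-\tau$ for some $\tau\ge1$, a \emph{curvature step} moves to $x\pm z$, with the sign chosen so that $\pm g^Tz\le0$. By \eqref{eq.taylor} it decreases $f$ by at least $\tau/3$.

\subsection{Motivation for recycling}

\begin{definition}
For $k\ge1$, let $\Gamma_k(H)=\left(\sigma_1(H)\cdots\sigma_k(H)\right)^{1/k}$.
\end{definition}
This is our measure of degeneracy. It is nonincreasing in $k$ and vanishes when $k$ exceeds the rank. If $Y$ and $Z$ each have $k$ orthonormal columns, then $\sigma_i(Y^THZ)\le\sigma_i(H)$, and hence
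\begin{equation}\label{eq.det}
|\det(Y^THZ)|\le\Gamma_k(H)^k .
\end{equation}

A step changes the Hessian by at most $1$. Information about eigenvalues larger than $\ell^2$ therefore stays useful for about $\ell^2$ steps. If there are at most $\ell^3$ such eigenvalues, learning them once costs $\ell$ products per step on average. The rest of the spectrum has width $\ell^2$, and the Lanczos method handles it with another $O(\ell)$ products per step. The next section turns this count into an algorithm.

\section{A Recycling HSODM for General Nonconvex Optimization}\label{sec.upper}

The method runs in epochs. An epoch has a parameter $\ell$, a threshold $\tau=\ell^2$, and an anchor $\bar H$, which is the Hessian at its first iterate. It keeps a subspace $U$ on which $\bar H$ is known. With $\Pi$ the orthogonal projector onto $U^\perp$, the matrix
\[
B=\bar H-\Pi\bar H\Pi
\]
is then known explicitly. For a subspace $Z$, the operation $\texttt{Recycle}(Z)$ replaces $U$ by $U+\Pi Z+\Pi\bar H\Pi Z$ and adds $\dim Z$ to a counter $K$. It needs at most $2\dim Z$ products with $\bar H$.

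\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}\small
\textbf{Algorithm 1: The Recycling HSODM.}
Set $x=x_0$ and $\ell=1$. Start each epoch with $\tau=\ell^2$, $\bar H=\nabla^2f(x)$, $U=\{0\}$, $K=0$, and repeat the following round. Let $g,H$ be the gradient and Hessian at the current $x$, and return $x$ if $\|g\|\le2$.
\begin{enumerate}[R1.]
\item If $B$ has a unit eigenvector $z$ with eigenvalue below $-3\tau$: take a curvature step if $z^THz<-\tau$, and call $\texttt{Recycle}(\operatorname{span}z)$ if not.
\item Otherwise set $P=B+4\tau I\succeq\tau I$ and $V=\mathcal K_{20\ell}\big(P^{-1}(H+I),P^{-1}g\big)$. Solve the GHM over $V$. If $\theta\ge\frac12$, take the homogeneous step.
\item Otherwise, if $(H-B)|_V$ has at least $\ell$ eigenvalues above $2\tau$, call $\texttt{Recycle}$ on the span of $\ell$ corresponding eigenvectors.
\item Otherwise compute $d$ as in Lemma~\ref{lem.res}, and set $r=g+(H+I)d$. If $r=0$, return $x+d$. Run the Lanczos process on $(H,r)$ up to the first index $j\le\ell^3$ whose off-diagonal coefficient satisfies $\beta_j\le\tau$. If there is none, declare an overflow. If there is one, let $\mathcal K=\mathcal K_j(H,r)$. Take a curvature step if $H|_{\mathcal K}$ or $H|_{\Pi\mathcal K}$ has an eigenvalue below $-\tau$. If neither has, find $z\in\mathcal K$ with $(H+2\tau I)z+r\perp\mathcal K$ and \textbf{return} $x+d+z$.
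\end{enumerate}
The epoch ends as \emph{successful} after one curvature step or $\tau$ homogeneous steps. It ends as \emph{unsuccessful} after an overflow or when $K\ge\ell^3$; in that case $\ell$ is doubled.
\end{minipage}}
\end{center}

\subsection{Convergence analysis}

Homogeneous steps have length at most $1$, so in every round
\begin{equation}\label{eq.drift}
\|H-\bar H\|\le\tau .
\end{equation}
We first show that $\ell$ is doubled only when the spectrum requires it.

\begin{lemma}\label{lem.recycle}
If an epoch is unsuccessful, then $\Gamma_{\ell^3}(\nabla^2f(x))>\ell^2$ at one of its iterates.
\end{lemma}
\begin{proof}
Suppose there is an overflow, and let $w_1,w_2,\dots$ be the Lanczos vectors. The matrix $[w_2,\dots,w_{\ell^3+1}]^TH[w_1,\dots,w_{\ell^3}]$ is triangular with diagonal entries $\beta_j>\tau$, so \eqref{eq.det} applies.

Now suppose $K\ge\ell^3$. Every nonzero $z$ in a recycled subspace satisfies
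\begin{equation}\label{eq.stiff}
(\Pi z)^T\bar H(\Pi z)=z^T(\bar H-B)z\ge z^T(H-B)z-\tau\|z\|^2>\tau\|z\|^2,
\end{equation}
because $z^T(H-B)z>2\tau\|z\|^2$ both in R1 and in R3. For the $i$-th call of the epoch, let $Z_i$ and $Y_i$ be orthonormal bases of $\Pi Z$ and $\Pi\bar H\Pi Z$. By \eqref{eq.stiff}, both have $\dim Z$ columns and all singular values of $Y_i^T\bar HZ_i$ exceed $\tau$.

The columns of $Z_i$ and $Y_i$ are orthogonal to $U$ before the call. After the call, $U$ contains the columns of $Z_i$, $Y_i$ and $\bar HZ_i$. Hence $[Z_1,Z_2,\dots]$ and $[Y_1,Y_2,\dots]$ have orthonormal columns, and $Y_j^T\bar HZ_i=0$ for $j>i$. The resulting block triangular determinant exceeds $\tau^K$ in modulus. By \eqref{eq.det}, $\Gamma_{\ell^3}(\bar H)\ge\Gamma_K(\bar H)>\tau$.
\end{proof}

Next, a Krylov space that yields neither a step nor $\ell$ vectors to recycle contains a good regularized Newton step.

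\begin{lemma}\label{lem.res}
If R4 is reached, one can compute, without further queries, $d\in V$ such that $\|d\|\le1$ and $r=g+(H+I)d$ satisfies $\|r\|_{P^{-1}}^2\le1/(2q^2)$, where $q=19\ell$.
\end{lemma}
\begin{proof}
Let $A=H+I$. Let $(\mu_i,v_i)$ be the eigenpairs of the pencil $(A|_V,P|_V)$, with the $v_i$ orthonormal in the $P$-inner product. Then $P^{-1}g=\sum_ic_iv_i$ with $c_i=g^Tv_i$. Lemma~\ref{lem.ghm}(b) shows that $\mu_i>0$. Applied to $w=\sum_i(c_i/\mu_i)v_i$, it also gives
\begin{equation}\label{eq.energy}
\sum\nolimits_ic_i^2/\mu_i\le\tfrac12 .
\end{equation}
We have $A-P=H-B-(4\tau-1)I$, and the test in R3 failed. By the law of inertia, fewer than $\ell$ of the $\mu_i$ exceed $1$.

Let $p_0$ be the polynomial of degree $q-1$ with $p_0(\sin^2\alpha)=\sin^2(q\alpha)/(q\sin\alpha)^2$. Then $p_0(0)=1$, and on $[0,1]$ we have $0\le p_0\le1$ and $\mu p_0(\mu)\le q^{-2}$. Define
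\[
p(\mu)=p_0(\mu)\prod_{\mu_i>1}\Big(1-\frac\mu{\mu_i}\Big),\qquad
d=-\sum_i\frac{1-p(\mu_i)}{\mu_i}\,c_iv_i .
\]
For every $i$ we have $0\le p(\mu_i)\le1$ and $\mu_ip(\mu_i)^2\le q^{-2}$. Since $\deg p<20\ell$, the vector $d$ lies in $\mathcal K_{20\ell-1}(P^{-1}A,P^{-1}g)$. Thus $P^{-1}r\in V$, and so $P^{-1}r=\sum_ip(\mu_i)c_iv_i$. Now \eqref{eq.energy} gives $\|r\|^2_{P^{-1}}\le1/(2q^2)$ and $d^TAd\le\frac12$. The latter implies $\|d\|\le1$ by Lemma~\ref{lem.ghm}(b).
\end{proof}

The matrix $P$ may be arbitrarily large, so $r$ need not be small in the Euclidean norm. The correction $z$ in R4 deals with this.

\begin{lemma}\label{lem.stop}
A point returned in R4 has gradient norm at most $2$.
\end{lemma}
\begin{proof}
Put $z=0$ if $r=0$. Let $a=z^T(H+2\tau I)z=-r^Tz$. No curvature step was taken, so $a\ge\tau\|z\|^2$, and \eqref{eq.drift} gives $(\Pi z)^T\bar H(\Pi z)\ge-2\tau\|z\|^2$. Therefore
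\[
\|z\|_P^2=z^T\bar Hz-(\Pi z)^T\bar H(\Pi z)+4\tau\|z\|^2\le z^THz+7\tau\|z\|^2\le6a .
\]
From $a\le\|r\|_{P^{-1}}\|z\|_P$ we get $a\le3/q^2$, and so $\|z\|\le\sqrt3/(19\tau)<0.1/\tau$.

The vector $(H+2\tau I)z+r$ is the component of $Hz$ orthogonal to $\mathcal K$, so its norm is at most $\beta_j\|z\|\le\tau\|z\|$. Hence $\|r+Hz\|\le3\tau\|z\|\le0.3$. By \eqref{eq.taylor},
\[
\|\nabla f(x+d+z)\|\le\|r+Hz\|+\|d\|+\tfrac12\|d+z\|^2\le0.3+1+0.605<2.\qedhere
\]
\end{proof}

We state the resulting bound for general $M$ and $\epsilon$.

\begin{theorem}\label{thm.upper}
Let $m\ge1$ be an integer such that
\[
\Gamma_{m^3}(\nabla^2f(x))\le m^2\sqrt{M\epsilon}\qquad\text{whenever }f(x)\le f(x_0).
\]
Then Algorithm~1, applied after the rescaling of Section~\ref{sec.model}, returns a point with $\|\nabla f\|\le\epsilon$ after $O(mN+m^3)$ queries.
\end{theorem}
\begin{proof}
The values of $f$ decrease along the iterates. After rescaling we therefore have $\Gamma_{\ell^3}\le\sqrt2m^2\le\ell^2$ at all iterates whenever $\ell\ge2m$. By Lemma~\ref{lem.recycle}, $\ell<4m$ throughout.

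An epoch has at most $\ell^2$ homogeneous steps, each costing $O(\ell)$ queries. A round that recycles costs $O(1)$ queries per unit added to $K$, and $K<\ell^3+\ell$. There is at most one other round, which costs $O(\ell^3)$. So an epoch costs $O(\ell^3)$ queries.

A successful epoch decreases $f$ by at least $\ell^2/12$. Its cost is thus $O(m)$ times its decrease, and all successful epochs together cost $O(mN)$. There is at most one unsuccessful epoch for each value of $\ell$, and one final epoch. These cost $O(m^3)$ in total. The output is correct by Lemma~\ref{lem.stop}.
\end{proof}

\section{A Matching Lower Bound}\label{sec.lower}

In this section we construct a random function on which every algorithm pays the cost of Theorem~\ref{thm.upper}. Fix integers $\ell,D\ge1$, put $\tau=\ell^2$ and $k=\ell^3$, and assume
\begin{equation}\label{eq.regime}
3\tau\le3^D,\qquad k\ge C_*D^2,
\end{equation}
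where $C_*$ is a sufficiently large absolute constant. In particular $\ell$ is large.

\subsection{Overview of the hard instance}

The variables are a scalar \emph{clock} $z$, a vector $u$, and a vector $y\in\R^k$. The space of $u$ contains a sequence of hidden wells, called \emph{keys}. The function decreases with $z$ if $u$ lies in the well that belongs to the current value of $z$, and increases otherwise. Each key points to the next one. For a constant fraction of the keys, it does so only where $y$ nearly solves a linear system. Groups of $\tau$ such systems share one matrix, called a \emph{lock}. A lock has norm $O(\tau)$, so it can be replaced by a fresh one within $O(\tau)$ units of clock time while third derivatives stay bounded.

\subsubsection{The locks}

Let $\Wis(j,K)$ be the Wishart law of order $j$ with identity scale and $j+K-1$ degrees of freedom. Draw $W\sim\Wis(k,\tau)$. Let $\Sigma$ be diagonal, with its first $\tau$ entries equal to $\ell^{-1/2}$ and the others equal to $1$. The lock and its \emph{targets} are
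\begin{equation}\label{eq.lock}
A=C_0\ell^{-1}\Sigma W\Sigma,\qquad A^{-1}e_1,\dots,A^{-1}e_\tau .
\end{equation}

Consider the following game. A player knows a subspace $X$, initially $\{0\}$, and knows $Wx$ for all $x\in X$. For $i\le\tau$ the player can thus compute the residual $r_i=e_i-Wx_i$, where $x_i\in X$ is determined by $r_i\perp X$. All targets are initially \emph{closed}. A \emph{product} adds to $X$ a vector of the player's choice. After each product, as long as some closed target has $\|r_i\|\le\delta$, the first such target is \emph{opened}: the vector $W^{-1}e_i$ is announced and added to $X$. The player may be adaptive and may use any side information independent of $W$.

\begin{lemma}\label{lem.lock}
There are absolute constants $C_0,\delta,\eta>0$ such that the following hold for every player who makes at most $k/4$ products.
\begin{enumerate}[(a)]
\item With probability at least $1-e^{-c\tau}$, $I\preceq A\preceq C\tau I$.
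\item With probability at least $1-e^{-c\tau}$, some target is never opened.
\item Suppose that, between products, the player names a closed target and a point $y$. The probability that $y$ is within distance $\eta$ of that target is at most $e^{-c\tau}$.
\end{enumerate}
\end{lemma}
The proof is deferred to Appendix~\ref{app}.

\subsubsection{The keys}

The difference in $f$ between the inside and the outside of the wells grows linearly with $z$. A well of width $s$ and bounded curvature has depth only $O(s^2)$. We therefore use keys of different widths, which pass their depth on to later keys as the digits of a counter pass on a carry.

\emph{Levels.} Define lists by $L_0=(0)$ and $L_h=(h,L_{h-1},h,L_{h-1},h,L_{h-1},h)$, and write $L_D=(h_1,\dots,h_T)$. Key $a$ has level $h_a$ and width $s_a=2^{h_a}$. Put $s_{T+1}=s_T$. By induction:
\begin{itemize}
\item neighboring levels differ by exactly one, and there are $3^D$ keys of level $0$;
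\item the widths in a copy of $L_h$ sum to $9\cdot3^h-8\cdot2^h$;
\item the maximal runs of entries at most $h$ are copies of $L_h$.
\end{itemize}

\emph{Cells.} Let $t_i=s_1+\dots+s_i$ and $I_i=[t_{i-1},t_i]$ for $1\le i\le T+1$. Add the cells $I_0=(-\infty,0]$ and $I_{T+2}=[t_{T+1},\infty)$. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta(t)+\zeta(1-t)=1$. Put $\zeta_i(z)=\zeta((z-t_{i-1})/s_i)$ and
\[
\pi_0=1-\zeta_1,\qquad\pi_i=\zeta_i-\zeta_{i+1}\quad(1\le i\le T),\qquad\pi_{T+1}=\zeta_{T+1}.
\]
This is a partition of unity, and only $\pi_{i-1}$ and $\pi_i$ can be nonzero on $I_i$. For $1\le i\le T$ let
\[
\mu_i=\int_{\R}\pi_i=\frac{s_i+s_{i+1}}2,\qquad b_i(z)=\frac1{\mu_i}\int_{-\infty}^z\pi_i .
\]
We have $b_{i-1}\ge b_i$. Indeed, $b_i=0$ to the left of $I_i$, $b_{i-1}=1$ to the right of $I_i$, and the difference is concave on $I_i$.

\emph{Depths.} For $a<T$ let $a^+$ be the first index after $a$ whose level is at least $h_a$. Put $b_{T^+}\equiv0$. Define recursively
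\begin{equation}\label{eq.weights}
w_i=\mu_i+\sum_{a:\,a^+=i}w_a .
\end{equation}
Then $w_i$ is a sum of terms $\mu_a$ over distinct $a\le i$ for which $h_a,\dots,h_i$ are all at most $h_i$. These indices lie in one copy of $L_{h_i}$, and $\mu_a\le\frac32s_a$. Hence
\begin{equation}\label{eq.depth}
w_i\le14\cdot3^{h_i}.
\end{equation}

\emph{Wells.} Let $d=5D+7$. The vector $u$ consists of three \emph{slots} in $\R^d$ for each level. The keys of a level are assigned to its slots cyclically, and $u_a$ denotes the slot of key $a$. By a volume argument, the ball of radius $4$ in $\R^d$ contains $2^d$ points at mutual distances greater than $2$. Draw the centers $q_1,\dots,q_T$ independently and uniformly from these points, and set
\[
\rho_a=\|u_a/s_a-q_a\|,\qquad\psi_a=\zeta(2-3\rho_a),\qquad\omega_a=\zeta(3-3\rho_a).
\]
Thus $\psi_a=1$ if $\rho_a\le\frac13$, and $\omega_a=1$ if $\psi_a>0$. Both vanish if $\rho_a\ge1$. We put $\psi_0=\omega_0=1$ and $\omega_{T+1}=0$.

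\emph{Locked keys.} From the keys of level $0$, taken in order, form $E=\lfloor3^D/(3\tau)\rfloor$ consecutive groups of $3\tau$ keys. Group $e$ receives an independent lock $A_e$. Its middle $\tau$ keys are \emph{locked}. If $a$ is the $i$-th of them, we put
\[
i(a)=i,\qquad y_a=A_e^{-1}e_i,\qquad\chi_a=\zeta\big(2-2\|y-y_a\|/\eta\big).
\]
For all other keys $\chi_a=1$. The \emph{window} of a group is the smallest interval that contains the cells $I_a$ of its keys. The windows are disjoint. For a window $[\alpha,\beta]$, let $g_e(z)=\zeta((z-\alpha)/\tau)\,\zeta((\beta-z)/\tau)$. Keys of level $0$ are never adjacent, so $g_e=1$ on $I_a$ for every locked key $a$ of the group.

\subsubsection{The function}

Let $\kappa(t)=\int_0^t\zeta(s-8)\,ds$. It is convex, vanishes for $t\le8$, and has slope $1$ for $t\ge9$. Let $\iota(t)=\int_0^t(1-\zeta(|s|-9))\,ds$, a bounded nondecreasing function equal to $t$ on $[-9,9]$. Let $\gamma_a=\pi_{a-1}+\pi_a+\pi_{a+1}$, which equals $1$ on $I_a\cup I_{a+1}$. Define $f=\Lambda_1f_1+f_2+\Lambda_3f_3$ by
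\begin{align*}
f_1&=\int_0^z(1-2\pi_0)-2\sum_{a=1}^Tw_a\big(b_a(z)-b_{a^+}(z)\big)\psi_a,\\
f_2&=\sum_{h=0}^D\ \sum_{\text{slots }u'\text{ of level }h}2^h\kappa\big(\|u'\|/2^h\big)
-\sum_{a=1}^T\gamma_a(z)\,s_ae^{-\rho_a^2}\big(\chi_a\omega_{a-1}+\omega_a+\omega_{a+1}\big),\\
f_3&=2\kappa(\|y\|)+\sum_{e=1}^Eg_e(z)\frac{\tau^3}2\,\iota\Big(\frac{y^TA_ey}{\tau^3}\Big)
-\sum_{a\text{ locked}}(\pi_{a-1}+\pi_a)(z)\,\iota\big(e_{i(a)}^Ty\big).
\end{align*}
The absolute constants $\Lambda_1$ and $\Lambda_3$ are fixed in Lemma~\ref{lem.stat}. By \eqref{eq.regime}, the dimension is $1+3(D+1)d+k\le2k$. We call the instance \emph{regular} if $I\preceq A_e\preceq C\tau I$ for all $e$, with $C$ as in Lemma~\ref{lem.lock}(a).

Key $a$ appears in $f_1$ only on the cells $I_a,\dots,I_{a^++1}$, and in $f_2$ only on $I_{a-2},\dots,I_{a+3}$. Suppose $a'<a''<a'''$ are the next three keys of its level. Since $a^+\le a'$ and $a+2\le a'$, key $a$ does not appear after $I_{a'+1}$. Since $a'''\ge a'+4$, key $a'''$ does not appear before $I_{a'+2}$. Therefore
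\begin{equation}\label{eq.slot}
\text{on each cell, at most one key of each slot appears in $f$.}
\end{equation}

\subsection{Complexity analysis}

\begin{lemma}\label{lem.smooth}
A regular instance is smooth and satisfies $\|\nabla^2f\|\le C_1\tau$, $\|\nabla^3f\|\le C_1$ and $f(0)-\inf f\le C_13^D$, for an absolute constant $C_1\ge1$.
\end{lemma}
\begin{proof}
Say that a function has \emph{scale} $s$ if its derivatives of order $j=0,\dots,3$ are bounded by $Cs^{-j}$. This property is preserved by products of boundedly many factors.

For a key of level $h$, the summand in $f_1$ is $w_a$ times a function of scale $2^h$. The summand in $f_2$ is $2^h$ times a function of scale $2^h$; here we use that neighboring widths are comparable and that $\chi_a$ is constant unless $h=0$. The second and third derivatives of $2^h\kappa(\|u'\|/2^h)$ are $O(2^{-h})$. By \eqref{eq.slot}, each level contributes $O(1)$ summands on a cell. By \eqref{eq.depth}, the second and third derivatives of $f_1$ and $f_2$ are thus at most $C\sum_h(3/4)^h\le C$.

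Let $Q(y)=y^TA_ey/\tau^3$. Where $Q\le10$, we have $\|A_ey\|^2\le\|A_e\|\,y^TA_ey\le C\tau^4$, so $\|\nabla Q\|\le C/\tau$. Also $\|\nabla^2Q\|\le C/\tau^2$. Where $Q\ge10$, $\iota(Q)$ is constant. Hence $g_e\,\iota(Q)$ has scale $\tau$. After multiplication by $\tau^3$, its second derivative is $O(\tau)$ and its third is $O(1)$. The windows are disjoint, and the other terms of $f_3$ have bounded derivatives.

Finally, $f(0)\le0$, while $f_1\ge-C3^D$, $f_2\ge-C2^D$ and $f_3\ge-C$.
\end{proof}

\begin{lemma}\label{lem.stat}
Let $c_0=e^{-170}$. The constants $\Lambda_1,\Lambda_3$ can be chosen so that, for a regular instance, $\|\nabla f(z,u,y)\|\le c_0$ implies $\rho_T\le1$.
\end{lemma}
\begin{proof}
Assume $\|\nabla f\|\le c_0$. We examine $y$, $u$ and $z$ in turn.

\emph{The variable $y$.} The function $f_1$ does not depend on $y$, and $\|\nabla_yf_2\|\le C$ because locked keys have width $1$. For $\Lambda_3$ large enough it follows that $\|\nabla_yf_3\|<\min\{1,\eta/2\}$.

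If $\|y\|\ge9$, the three parts of $f_3$ have radial derivatives at least $2$, $0$ and $-1$. For the last bound, note that each $\pi_i$ occurs at most once in the sum. So $\|y\|<9$, and for large $\ell$ all arguments of $\iota$ lie in $(-9,9)$.

Let $z\in I_a$ with $a$ locked. On the ball $\|y\|<9$,
\[
f_3=2\kappa(\|y\|)+\tfrac12y^TA_ey-e_{i(a)}^Ty .
\]
This function is $1$-strongly convex, and its minimizer is $y_a$ because $\|y_a\|\le1$. Hence $\|y-y_a\|\le\eta/2$. We conclude that, for every key $a$,
\begin{equation}\label{eq.chi}
z\in I_a\ \Longrightarrow\ \chi_a=1 .
\end{equation}

\emph{The variable $u$.} We claim that, for every key $a$,
\begin{equation}\label{eq.relay}
z\in I_a\cup I_{a+1}\ \text{ and }\ \chi_a\omega_{a-1}+\omega_a+\omega_{a+1}\ge1\ \Longrightarrow\ \psi_a=1 .
\end{equation}
Suppose instead that $\rho_a>\frac13$, and move $u_a$ at unit speed directly away from $s_aq_a$. By \eqref{eq.slot}, the only terms of $f$ that change are $s_a\kappa(\|u_a\|/s_a)$ and those containing $\rho_a$. The latter are all nondecreasing in $\rho_a$, since $b_a\ge b_{a^+}$. The former has derivative at least $\frac13\kappa'(\|u_a\|/s_a)\ge0$, since $\|q_a\|\le4$ and $\kappa'$ vanishes below $8$.

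If $\|u_a\|\ge9s_a$, the derivative of $f$ is therefore at least $\frac13$. Otherwise $\rho_a\le13$, and the $a$-th summand of $f_2$ contributes at least $2\rho_ae^{-\rho_a^2}>c_0$. Both cases are impossible, which proves \eqref{eq.relay}.

\emph{The variable $z$.} We have $s_a|\gamma_a'|\le C$, $|g_e'|\le C/\tau$ and $y^TA_ey\le C\tau$. Hence $|\partial_z(f_2+\Lambda_3f_3)|\le C(1+\Lambda_3)$. For $\Lambda_1$ large enough it follows that $|\partial_zf_1|<1$. On the other hand, $\partial_zf_1=\sum_{i=0}^{T+1}\pi_i\nu_i$, where $\nu_0=-1$, $\nu_{T+1}=1$ and
\[
\nu_i=1-\frac2{\mu_i}\Big(w_i\psi_i-\sum_{a:\,a^+=i}w_a\psi_a\Big),\qquad1\le i\le T .
\]
If $\psi_i=0$, then $\nu_i\ge1$. If $\psi_i=1$, then $\nu_i\le-1$ by \eqref{eq.weights}.

In particular $z\notin I_0\cup I_{T+2}$. Suppose $z\in I_i$ with $1\le i\le T$. If $\psi_{i-1}>0$ or $\psi_i>0$, then $\omega_{i-1}=1$ or $\omega_i=1$, and \eqref{eq.chi} and \eqref{eq.relay} give $\psi_{i-1}=\psi_i=1$. Otherwise both vanish. In either case $|\partial_zf_1|\ge1$, a contradiction. So $z\in I_{T+1}$. There $\psi_T=0$ would give $\partial_zf_1\ge1$. Hence $\psi_T>0$.
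\end{proof}

It remains to show that the last well cannot be found without paying for every lock.

\begin{lemma}\label{lem.sim}
Let a randomized algorithm make at most $Q=E\lfloor k/8\rfloor-1$ queries to $f$. With probability at least $\frac34$, the instance is regular and no query point satisfies $\rho_T\le1$.
\end{lemma}
\begin{proof}
We answer the queries by a simulator that plays the game of Lemma~\ref{lem.lock} against each lock. When a query has its clock in window $e$, the simulator spends two products to obtain $A_ey$ and $A_ev_y$, where $v_y$ is the $y$-part of the query direction. After $\lfloor k/8\rfloor$ such queries the lock is \emph{exhausted}: its matrix is announced and all its targets count as open. Let $a^*$ be the first locked key whose target is closed before the current query, or $\infty$ if there is none. The simulator is told the centers $q_a$ for $a<a^*$.

Call a query an \emph{accident} if $\rho_a\le1$ for some $a\ge a^*$, or if $\|y-y_{a^*}\|\le\eta$. If there is no accident, then $\chi_{a^*}$ and all $\psi_a,\omega_a$ with $a\ge a^*$ vanish near the query point. So do all summands of $f_1$ and $f_2$ with index $a\ge a^*$. The simulator answers as if these factors were zero. This uses only announced data and the two products, and the answers are correct until the first accident.

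Given the past of the simulation, the unannounced centers are independent and uniform. A point is within distance $1$ of at most one candidate center. So accidents of the first kind have total probability at most $QT2^{-d}$.

For a fixed lock, the algorithm's random seed, the centers and the other locks are independent side information. By Lemma~\ref{lem.lock}(c), accidents of the second kind have total probability at most $QEe^{-c\tau}$. By parts (a) and (b), outside an event of probability $2Ee^{-c\tau}$, the instance is regular and every lock that is not exhausted has a closed target.

We have $E,Q\le9^D$ and $T\le9\cdot3^D$, and \eqref{eq.regime} gives $\tau\ge C_*^{2/3}D$. These probabilities therefore sum to at most $\frac14$. Outside the exceptional events, $Q$ queries leave some lock unexhausted, so $a^*\le T$ throughout. A query with $\rho_T\le1$ would then be an accident.
\end{proof}

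\begin{theorem}\label{thm.lower}
There are absolute constants $c,C>0$ with the following property. Let $\Delta,M,\epsilon>0$, define $N$ by \eqref{eq.N}, and let $m\ge1$ be an integer with
\begin{equation}\label{eq.range}
C\log^2(2N)\le m^3,\qquad m^2\le N .
\end{equation}
For every randomized algorithm that makes at most $cmN$ queries, there is a smooth $f:\R^{m^3}\to\R$ with $M$-Lipschitz Hessian, $f(0)-\inf f\le\Delta$ and
\[
\|\nabla^2f(x)\|\le m^2\sqrt{M\epsilon}\qquad\text{for all }x,
\]
on which the output satisfies $\|\nabla f\|\le\epsilon$ with probability less than $\frac12$.
\end{theorem}
\begin{proof}
Let $\Lambda=C_1/c_0$, $\ell=\lfloor m/(3\Lambda)\rfloor$ and $D=\lfloor\log_3(N/\Lambda^{3/2})\rfloor$. For $C$ large enough, \eqref{eq.range} implies \eqref{eq.regime}. Since $2\ell^3\le m^3$, we may pad the instance with dummy variables to dimension $m^3$.

Replace $f$ by $\hat f(x)=(\epsilon\varrho/c_0)f(x/\varrho)$, where $\varrho=\sqrt{\Lambda\epsilon/M}$. For a regular instance, Lemma~\ref{lem.smooth} shows that $\nabla^2\hat f$ is $M$-Lipschitz and that
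\[
\|\nabla^2\hat f\|\le\sqrt\Lambda\,\ell^2\sqrt{M\epsilon}\le m^2\sqrt{M\epsilon},\qquad
\hat f(0)-\inf\hat f\le\Lambda^{3/2}3^D\epsilon^{3/2}M^{-1/2}\le\Delta .
\]
Moreover, $\|\nabla\hat f(x)\|\le\epsilon$ is equivalent to $\|\nabla f(x/\varrho)\|\le c_0$.

Count the output as one more query. Since $E\ge3^D/(6\ell^2)$, the number $Q$ in Lemma~\ref{lem.sim} is at least $cmN+1$ for a suitable $c$. Suppose the algorithm succeeded with probability at least $\frac12$ on every regular instance. Then, with probability at least $\frac38$, the instance would be regular and, by Lemma~\ref{lem.stat}, the output would satisfy $\rho_T\le1$. This contradicts Lemma~\ref{lem.sim}.
\end{proof}

We now combine the two bounds. The \emph{complexity} of a class is the least number of queries with which some randomized algorithm finds an $\epsilon$-stationary point with probability at least $\frac12$, for every member of the class. All classes below consist of functions with $M$-Lipschitz Hessian and $f(x_0)-\inf f\le\Delta$, in any dimension unless stated otherwise.

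\begin{corollary}\label{cor.main}
In each of the following cases, if $m$ satisfies \eqref{eq.range}, then the complexity is $\Theta(mN)$ with absolute constants, and Algorithm~1 attains it.
\begin{enumerate}[(a)]
\item $\|\nabla^2f(x)\|_\star\le S$ for all $x$, where $\|\cdot\|_\star$ is the unitarily invariant norm given by a symmetric gauge function on finite sequences, or a Schatten $p$-quasi-norm with $p>0$. Here $m$ is the largest integer with $m^2\|I_{m^3}\|_\star\sqrt{M\epsilon}\le S$.
\item The Hessian has rank at most $r$ everywhere, or the dimension is at most $r$. Here $m=\lfloor r^{1/3}\rfloor$.
\end{enumerate}
In case (a), with $\Delta,M,S$ fixed, \eqref{eq.range} holds for all sufficiently small $\epsilon$.
\end{corollary}
\begin{proof}
The functions of Theorem~\ref{thm.lower} belong to the class, which gives the lower bound.

For the upper bound in (a), we use $\Gamma_j(H)\|I_j\|_\star\le\|H\|_\star$. For a norm, $\Gamma_j(H)$ is at most the arithmetic mean of the $j$ largest singular values. Replacing each of these by their mean, and the others by zero, does not increase the norm. For a quasi-norm, apply the inequality of means to $\sigma_i(H)^p$. So Theorem~\ref{thm.upper} applies with $m+1$. In (b) it applies with $m+1$ because $\Gamma_{(m+1)^3}=0$. In both cases $m^3\le mN$.

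For the last claim, $\|I_j\|_\star$ is nondecreasing and grows at most polynomially in $j$. Thus $m$ grows at least like a power of $1/\epsilon$, while $m^2=O(\epsilon^{-1/2})$.
\end{proof}

For the Schatten $p$-norm, $\|I_{m^3}\|_\star=m^{3/p}$, so $m=\lfloor(S/\sqrt{M\epsilon})^{p/(2p+3)}\rfloor$. This gives Table~\ref{tab}.

\section{Conclusions}

We have determined how much degenerate Hessians can reduce the number of Hessian-vector products in nonconvex optimization. The optimal cost per Newton-type step is governed by one spectral quantity $m$. A homogeneous method that recycles Ritz vectors attains it, and no randomized method does better.

The results concern first-order stationarity and the number of queries in exact arithmetic. Algorithm~1 stores $O(m^3)$ vectors, and we have not optimized its arithmetic cost or the constants. The lower bound also applies to the harder task of finding second-order stationary points, for which we give no upper bound here. The parameter ranges outside \eqref{eq.range}, and the corresponding question for the concordant Lipschitz functions of \cite{HSODF}, are not treated.

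\appendix
\section{Proofs in Section~\ref{sec.lower}}\label{app}

\subsection{Technical lemmas}

The law $\Wis(j,K)$ is orthogonally invariant. Its density on positive definite matrices is proportional to $(\det W)^{K/2-1}e^{-\tr W/2}$. For a subspace $X$, the Schur complement $W/X$ is the quadratic form $v\mapsto\min_{x\in X}(v+x)^TW(v+x)$ on $X^\perp$. We use the following standard facts about $W\sim\Wis(j,K)$. The first three are in \cite[Theorems 3.2.10 and 3.2.11]{Muir}.

\begin{enumerate}[(W1)]
\item For a fixed unit vector $x$, $x^TWx\sim\chi^2_{j+K-1}$. Also $W/\operatorname{span}x\sim\Wis(j-1,K)$, independently of $Wx$.
\item If $O$ is fixed and has $i$ orthonormal columns, then $(O^TW^{-1}O)^{-1}\sim\Wis(i,K)$.
\item Split off the first coordinate, and put $\beta=W_{22}^{-1}W_{21}$ and $\xi=W_{11}-W_{12}\beta$, so that $W^{-1}e_1=[1;-\beta]/\xi$. Then $W_{22}\sim\Wis(j-1,K+1)$. Given $W_{22}$, the vector $\beta$ is $\mathcal N(0,W_{22}^{-1})$. The variable $\xi\sim\chi^2_K$ is independent of $(W_{22},\beta)$.
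\item With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $W$ lie within $\sqrt j+t$ of $\sqrt{j+K-1}$ \cite{DS}. For $K\ge5$, $\|W^{-1}\|\le e^4(j+K-1)/K^2$ with probability at least $1-e^{-K}$ \cite[Proposition 10.4]{HMT}.
\end{enumerate}

Fact (W1) describes what remains unknown after a product. The next lemma does the same after the solution of a linear system is announced.

\begin{lemma}\label{lem.inverse}
Let $W\sim\Wis(j,K)$, let $r\ne0$ be fixed, and let $x=W^{-1}r$. Conditionally on $x$, $W/\operatorname{span}x\sim\Wis(j-1,K+2)$.
\end{lemma}
\begin{proof}
We may take $r=e_1$. By (W3) and Bayes' formula, the density of $W_{22}$ given $(\beta,\xi)$ is proportional to
\[
(\det W_{22})^{K/2}\exp\big(-\tfrac12\tr[(I+\beta\beta^T)W_{22}]\big).
\]
The hyperplane $e_1^\perp$ is $W$-orthogonal to $x$, and the projection onto it along $x$ is $v\mapsto[0;[\beta,I]v]$. Hence $W/\operatorname{span}x=L^TW_{22}L$, where $L$ is the restriction of $[\beta,I]$ to $x^\perp$. Since $[\beta,I]x=0$, we have $LL^T=I+\beta\beta^T$. So $L^TW_{22}L$ has density proportional to $\det(\cdot)^{K/2}e^{-\tr(\cdot)/2}$.
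\end{proof}

\subsection{Proof of Lemma~\ref{lem.lock}}

Call an event \emph{likely} if its conditional probability, given the player's history, is at least $1-Ce^{-c\tau}$. The game has $O(\ell^3)$ moves. For large $\ell$, union bounds over the moves only change $c$.

\emph{Part (a).} Let $G_0$ be the leading $\tau\times\tau$ block of $W^{-1}$. By (W2) and (W4), it is likely that $\|W\|\le C\ell^3$, $\|W^{-1}\|\le C/\ell$ and $\|G_0\|\le C/\ell^2$. Then
\[
\|(\Sigma W\Sigma)^{-1}\|=\|W^{-1/2}\Sigma^{-2}W^{-1/2}\|\le\|W^{-1}\|+\ell\|G_0\|\le C/\ell .
\]Take $C_0$ to be this last constant.

\emph{The conditional law.} Write $W'=W/X$. By block inversion, the $X^\perp$-component of $W^{-1}e_i$ is $W'^{-1}r_i$, and its $X$-component is a known affine function of that vector. An opening therefore reveals exactly $W'^{-1}r_i$, and reveals nothing if $r_i=0$. A product that enlarges $X$ reveals exactly $W'x$ for some unit vector $x\in X^\perp$. The vectors $r_i$ and $x$, and the decision to open a target, are determined by the history. By induction, using (W1) and Lemma~\ref{lem.inverse}, at every stage and conditionally on the history,
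\begin{equation}\label{eq.posterior}
W'\sim\Wis(k',K),\qquad k/2\le k'\le k,\qquad\tau\le K\le3\tau .
\end{equation}
The ranges hold because there are at most $k/4$ products and $\tau$ openings.

\emph{Part (b).} Let $R$ have as columns the residuals of the closed targets, and put $G=R^TW'^{-1}R$. In the $W$-inner product, $G$ is the Gram matrix of the components of the closed vectors $W^{-1}e_i$ orthogonal to $X$. Initially $G=G_0$.

Apply (W2) and (W4) to an orthonormal basis of the range of $R$, which has at most $\tau$ elements. This shows that at each stage it is likely that
\begin{equation}\label{eq.gram}
\frac{R^TR}{C_2\tau}\preceq G\preceq\frac{C_2R^TR}\tau ,
\end{equation}
with an absolute constant $C_2\ge1$. By (W1), it is also likely that each product that enlarges $X$ has $x^TW'x\ge k/4$. Assume all these events, and follow $\det G$, which is initially at least $(C_2\tau)^{-\tau}$.

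A product that enlarges $X$ replaces $G$ by $G-R^Txx^TR/(x^TW'x)$. By \eqref{eq.gram}, it multiplies the determinant by
\[
1-\frac{x^TRG^{-1}R^Tx}{x^TW'x}\ge1-\frac{4C_2}\ell\ge e^{-8C_2/\ell}.
\]
Opening target $i$ replaces $G$ by its Schur complement with respect to the entry $G_{ii}$. This divides the determinant by $G_{ii}\le C_2\delta^2/\tau$. In particular, $G$ remains invertible throughout.

If all targets were opened, the final determinant would be that of the empty matrix, namely $1$. There are at most $\tau\ell/4$ products, so we would have
\[
1\ge(C_2\tau)^{-\tau}e^{-2C_2\tau}\Big(\frac\tau{C_2\delta^2}\Big)^\tau=\big(C_2e^{C_2}\delta\big)^{-2\tau}.
\]
This is false for $\delta=e^{-C_2}/(2C_2)$.

\emph{Part (c).} Between products, a closed target has $\|r_i\|>\delta$. Apply (W3) to \eqref{eq.posterior} with the first axis along $r_i$. The component of $W^{-1}e_i$ orthogonal to both $X$ and $r_i$ is then $-\|r_i\|\beta/\xi$.

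By (W2) and (W3), the direction of $\beta$ is uniform, and $\|\beta\|^2$ is a ratio $\chi^2_{k'-1}/\chi^2_{K+1}$. So it is likely that
\[
\|\beta\|/\xi\ge c\sqrt{k/\tau}\,/\tau=c\ell^{-3/2}.
\]
It is also likely that $\beta$ makes an angle of at least $\pi/6$ with any given line. Hence, for any vector $y'$ determined by the history, it is likely that $\|y'-W^{-1}e_i\|\ge c\delta\ell^{-3/2}$.

By \eqref{eq.lock}, $\Sigma A^{-1}e_i=C_0^{-1}\ell^{3/2}W^{-1}e_i$. Take $y'=C_0\ell^{-3/2}\Sigma y$. Since $\|\Sigma\|\le1$,
\[
\|y-A^{-1}e_i\|\ge C_0^{-1}\ell^{3/2}\|y'-W^{-1}e_i\|\ge c\delta/C_0 .
\]
Choosing $\eta<c\delta/C_0$ completes the proof. \qed

\end{document}
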